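# The Exact Budget–Regret Frontier for Incentivizing Exploration with Heterogeneous Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal pays myopic agents with private linear preferences to explore arms with unknown attribute vectors. Noise and beliefs are Gaussian, and an agent's preference is a taste multiplied by an independent intensity that is bounded above and away from zero. Suppose tastes have a density bounded above and below on a $k$-dimensional polytope, $k\ge1$. We show that there is an explicit critical expected budget $\Lambda\log^2T/(k+2)$. With a fraction $\beta\in(0,1]$ of it, the best Bayesian regret exponent of a horizon-free policy is exactly $1-\sqrt\beta$. With all of it, posted payments attain the optimal regret, including its leading constant, of a planner who sees preferences and dictates choices. We also find the optimal payment and regret for a wider class of regular taste distributions.

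## 1 Introduction

This paper determines how much a principal must pay heterogeneous myopic agents to obtain a given level of regret. We work in the model of [1, 2]. Each arm is an unknown vector of attributes, and each pull produces a public noisy review of that vector. Each agent ranks the arms by a private linear function of their average reviews, plus any payment on offer. We average regret and payment over the agents' own Gaussian belief about the arms.

The guarantees in [1, 2] assume that every arm is the favorite of a fraction at least $p$ of the agents. Payments then stay bounded as the horizon $T$ grows, but the bounds blow up as $p\to0$. A review platform cannot rely on this assumption, because it does not know whether a product has a small niche or none. Such borderline products turn out to account for the whole leading-order cost.

We write a preference vector as a taste in the simplex times an independent bounded intensity, with minimum $1$ and mean $\bar\rho$. Suppose tastes have a density bounded above and below on a polytope of dimension $k\ge1$. Let $\Lambda$ be the weighted density of borderline arms defined in Section 2. With the model fixed and $T\to\infty$, we prove the following.

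- **The frontier.** For each $\alpha\in[0,1)$, the least expected payment with which a horizon-free policy can have regret at most $T^{\alpha+o(1)}$ is asymptotic to
$$\frac{(1-\alpha)^2}{k+2}\,\Lambda\log^2T .$$
- **The optimal regret.** Our policy for $\alpha=0$ pays this least amount and has regret asymptotic to
$$\frac{1+\bar\rho k/4}{k+2}\,\Lambda\log^2T .$$
No planner does better to leading order, even one who knows $T$, sees all preferences and chooses the arms.

More generally, we treat atomless taste distributions with convex support that satisfy a growth condition. The optimal regret is asymptotic to $P+\bar\rho Q$, where $P$ is the critical budget and $\bar\rho Q$ is the cost of mistakes about arms with small niches. The two terms satisfy $P+2Q=\frac12\Lambda\log^2T$. So, for a given $\Lambda$, every two units of payment that heterogeneity saves come back as $\bar\rho$ units of mistakes. Our theorems do not cover discrete tastes or intensities that approach zero.

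Earlier work divides according to whether the principal can pay. With payments, [3] finds the worst-case frontier for identical agents and discounted rewards, and [4] lets agents value money differently. For our model, [2] proves regret $O(Ne^{2/p}+N\log^3T)$ and payment $O(N^2e^{2/p})$ with $N$ arms, with polynomial dependence on $1/p$ when $p$ is known. Logarithmic payment bounds for identical agents on a fixed instance appear in [5], and [6] studies payments in contextual bandits. We borrow the idea of paying only enough to attract a small share of agents from Algorithm 2 of [1], and the idea of mixing a good policy with myopic play from [3].

Without payments, exploration can come from information asymmetry [7] or from diverse contexts [8, 9]. For a planner facing finitely many contexts, [10] finds the optimal regret on a fixed instance. The closest work in method is Lai's [11], which finds the $\log^2T$ Bayes regret of ordinary bandits by integrating over small gaps; see also [12]. Setting $k=0$ in our regret formula gives the form of his constant. Woodroofe [13] shows that myopic play is asymptotically Bayes optimal in a one-armed problem with a covariate. As [14] explains, his assumptions guarantee that the arm is sampled at a linear rate, which excludes the borderline arms that matter here.

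Section 2 gives the model. Section 3 presents the algorithms and their guarantees, and Section 4 proves the matching lower bounds.

## 2 Problem Setting

There are $N\ge2$ arms. Arm $i$ has an attribute vector $u_i\in\mathbb R^m$ and a given initial review $u_i^0$. The $u_i$ are independent with $u_i\sim\mathcal N(u_i^0,I_m)$. This is the belief that [1] attributes to agents after the initial pull. Each pull of arm $i$ publishes a review equal to $u_i$ plus independent $\mathcal N(0,I_m)$ noise.

Let $\hat u_i(n)$ be the average of the first $n$ reviews of arm $i$, including the initial one. Let $n_i$ be its current number of reviews, called its *count*, and let $\hat u_i=\hat u_i(n_i)$. Given the history, the $u_i$ are independent with laws $\mathcal N(\hat u_i,I_m/n_i)$.

Agents have i.i.d. preference vectors $\rho\theta$. The *taste* $\theta$ has law $F$, whose support $\Theta$ lies in $\{\theta\ge0:\theta\cdot\mathbf 1=1\}$. Hence $m^{-1/2}\le\|\theta\|\le1$. The *intensity* $\rho$ is independent of $\theta$ and bounded, with essential infimum $1$ and mean $\bar\rho$. Any other noise variance and positive minimum intensity reduce to these by a change of units.

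The principal knows these laws but not the draws, and offers payments $c_i\ge0$. The agent pulls an arm maximizing $\rho\,\theta\cdot\hat u_i+c_i$, with a fixed rule for ties. Pulling arm $j$ costs the principal $c_j$ and incurs regret $\rho\max_i\theta\cdot(u_i-u_j)$. Let $C(T)$ and $R(T)$ be the expected total payment and regret of the first $T$ agents, with the expectation also taken over $u$. A policy is *horizon-free* if it does not depend on $T$. A *planner* sees each preference vector and chooses the arm directly.

Define the *gap*, *lead* and *share* of arm $i$ by
$$g_i(\theta)=\max_{j\ne i}\theta\cdot u_j-\theta\cdot u_i,\qquad \varepsilon_i=-\min_\Theta g_i,\qquad p_i=F(g_i<0).$$
The arm is *viable* if $\varepsilon_i>0$ and *dominated* if $\varepsilon_i<0$. Put $x_i=g_i+\varepsilon_i\ge0$ and $G_i(y)=F(x_i\le y)$. Hats denote the same quantities computed from $\hat u$.

Adding $s\mathbf 1$ to $u_i$ raises $\varepsilon_i$ by $s$ and does not change $x_i$. When studying arm $i$ we therefore write $u=(b,s)$, where $s=\varepsilon_i$ and $b$ is the instance with $u_i$ replaced by $u_i-s\mathbf 1$. Knowing $b$ is equivalent to knowing $u_{-i}$ and the projection of $u_i$ on $\mathbf 1^\perp$. Given $b$, the lead $s$ is thus Gaussian with variance $1/m$. Call its density $f_i(b,s)$.

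The lead is convex in $u_i$, and each zero of $x_i$ is a subgradient. So $x_i$ almost surely has a unique zero $\theta_i^*$. Put $v_i=\|\theta_i^*\|^2$ and $\ell_i(y)=\log_+(Ty^2G_i(y))$, and define
$$\Lambda=\sum_i\mathbb E[v_if_i(b,0)],\qquad P(T)=\sum_i\mathbb E\Big[v_if_i(b,0)\int_0^1\frac{2\ell_i(y)}{y}\,dy\Big],\qquad Q(T)=\frac\Lambda4\log^2T-\frac{P(T)}2 .$$
Since $G_i\le1$, we have $P(T)\le\frac12\Lambda\log^2T$ and $Q(T)\ge0$. We drop the subscript $i$ when it is clear.

## 3 Algorithm and Upper Bound

### 3.1 Our Algorithm

The algorithm supports an arm while the possible gain from it, scaled by elapsed time, exceeds what has been spent on it. It offers just enough to give the arm a lead of one standard error, and only when doing so doubles the arm's chance of being pulled.

At step $t$, let $L_t=\log(t+2)$ and $\gamma_t=L_t^{-1/4}$. Let $\kappa_t$ be the least number with $\Pr(\rho\le\kappa_t)\ge\gamma_t$, so that $\kappa_t\to1$. With $Z$ standard normal, define
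$$H_i=\int\mathbb E\Big(\frac{(1+\gamma_t)\|\theta\|Z}{\sqrt{n_i}}-\hat g_i(\theta)\Big)_+dF(\theta),\qquad c_i=\kappa_t\big(n_i^{-1/2}-\hat\varepsilon_i\big)_+ .$$
Here $H_i$ is a slightly inflated expected improvement in the sense of [15]. Let $S_i$ be the total paid so far for pulls of arm $i$. Call the arm *active* if
$$\hat\varepsilon_i\ge0\quad\text{or}\quad tL_t^2H_i\ge1+S_i .$$
Let $q_i^+$ be the probability that the next agent pulls $i$ when $c_i$ is the only offer. Let $q_i^0$ be this probability when there is no offer.

**Algorithm 1.** At each step $t=1,2,\dots$:

1. Draw $I$ uniformly from $\{0,1,\dots,N\}$.
2. If $I\ne0$, arm $I$ is active and $q_I^+\ge2q_I^0$, offer $c_I$ for arm $I$ alone.
3. Otherwise offer nothing.

### 3.2 Assumptions

We make two assumptions throughout. Both concern only $F$.

**Assumption 1.** *$\Theta$ is convex and $F$ has no atoms.*

**Assumption 2.** *There is $K\ge1$ such that, for every $u$ and $i$, the ratio $G_i(y)/y^K$ is nonincreasing in $y>0$.*

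Equivalently, $G_i$ is locally Lipschitz on $(0,\infty)$ with $G_i'(y)\le KG_i(y)/y$ almost everywhere.

The uniform law on a $k$-dimensional convex set satisfies Assumption 2 with $K=k$. Indeed, $x_i$ is convex, so contracting toward a zero of $x_i$ by the factor $y/y'$ maps $\{x_i\le y'\}$ into $\{x_i\le y\}$. The same contraction handles Dirichlet laws with parameters at least $1$. The derivative form shows that the assumption survives, with a larger $K$, when the density is multiplied by a function bounded above and away from zero.

### 3.3 General Results

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 has $C(T)\le P(T)+o(\log^2T)$.*

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 has $R(T)\le P(T)+\bar\rho\,Q(T)+o(\log^2T)$.*

For use in Section 3.4 we prove slightly more. We allow any prescribed numbers of extra agents to arrive between steps. They are offered nothing, their reviews are published, and their regret is not counted. All bounds are uniform in these numbers.

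We use the following conventions.

- $L=\log(T+2)$, $\gamma=L^{-1/4}$ and $\delta=e^{-\sqrt L}$. One later proof uses a smaller $\delta$. All that matters is $\delta\le e^{-\sqrt L}$ and $\log(1/\delta)=o(L)$.
- The constants $K_1,K_2,\dots$ depend only on the model. Constants in $O(\cdot)$ may also depend on fixed auxiliary parameters such as $\eta$. We write $B(u)$ for any bound of the form $O(e^{O(\|u-u^0\|)})$.
- Instances with some $|\varepsilon_i|<T^{-2}$ contribute $O(1)$ to the algorithm's regret and payment. We discard them, and expectations involving $1/|\varepsilon_i|$ are always restricted to $|\varepsilon_i|\ge T^{-2}$.
- A statement holds *locally*, for arm $i$, if for almost every fixed $b$ it holds as $T\to\infty$, uniformly in $T^{-2}\le|s|\le\delta$. Its constants may depend on $b$.

**Lemma 1.** *(a) $\mathbb E[B(u)/|\varepsilon_i|]=O(L)$. If $0\le Y_T(u)\le B(u)/|\varepsilon_i|$ and locally $Y_T=o(1/|s|)$, then $\mathbb EY_T=o(L)$.*

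*(b) Locally, for each $l\ne i$, the quantity $|\varepsilon_l|$ is bounded away from zero, and so is $p_l$ if $l$ is viable. Also, $\|\theta\|^2=v+o(1)$ on $\{x_i\le L\delta\}$.*

*Proof.* (a) Since $f$ is Gaussian, $\sup_sB(u)f(b,s)$ is an integrable function of $b$. The integral of $ds/s$ is $O(L)$ over $[T^{-2},1]$ and $o(L)$ over $[\delta,1]$. The range $|s|>1$ contributes $O(1)$. Dominated convergence in $b$ gives the claim.

(b) In the instance $b$, arm $i$ ties for best at $\theta^*$ and is strictly worse than the best arm elsewhere. The lead of $l$ in the market without $i$ is almost surely nonzero, and we take it to be $+\infty$ if $N=2$. If it is negative, then $\varepsilon_l(b)<0$. If it is positive, $l$ is strictly best in that market on a relatively open subset of $\Theta$. This subset contains a point other than $\theta^*$, so $\varepsilon_l(b)>0$. Continuity gives the first claim. The second follows from compactness and the uniqueness of $\theta^*$. ∎

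Call an event, depending on $T$, *rare* for arm $i$ if $\mathbb E[\mathbb 1_{\rm event}\mathbb 1\{|s|\le\delta\}/|s|]=o(L)$. On a rare event with $|s|\le\delta$, a quantity of size $O(L/|s|)$ contributes $o(L^2)$. Two kinds of event are rare:

- events whose probability given $u$ tends to zero locally, by Lemma 1(a);
- events $\{X>|s|^{-5/4}\}$ with $X\ge0$ and $\mathbb EX\le L^3$, because on them $1/|s|\le\delta^{1/4}X$.

The function $\ell$ vanishes below $T^{-1/2}$ and is at most $L$ on $(0,1]$. Bounded convergence therefore gives
$$\sum_i\mathbb E\Big[\mathbb 1\{-\delta\le s<0\}\frac{2v\,\ell(|s|)}{|s|}\Big]=P(T)+o(L^2).\tag{1}$$

Let $D_l(n)=\|\hat u_l(n)-u_l\|$ and $D_l=D_l(n_l)$. Let $\mathcal E$ be the event that $D_l(n)\le(\log L)/\sqrt{\min(n,T^5)}$ for all $l$ and $n$.

**Lemma 2.** *The complement of $\mathcal E$ is rare. Conditionally on $u$, for $n_0\ge1$ and $y>0$,*
$$\mathbb E\sup_{n\ge n_0}D_l(n)^2\le\frac{B(u)}{n_0},\qquad \sum_n\mathbb E\big[D_l(n)(1+\sqrt nD_l(n))^K\mathbb 1\{D_l(n)>y\}\big]\le\frac{B(u)}y .$$

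*Proof.* The process $n(\hat u_l(n)-u_l)$ is a Gaussian random walk started at $u_l^0-u_l$. By the maximal inequality, the maximum of $\sqrt nD_l(n)$ over a dyadic block is at most $\|u-u^0\|$ plus a uniformly sub-Gaussian variable. Summing over blocks gives the first bound.

For the second, use $\mathbb 1\{D>y\}\le\min(1,D^2/y^2)$. The $n$th term is then at most $B(u)n^{-1/2}\min(1,1/(ny^2))$.

For $\mathcal E$, take a union bound over the $O(L)$ blocks below $T^5$, and apply Markov's inequality and the first bound beyond $T^5$. ∎

The next lemma says that low regret forces an arm to receive about its true share.

**Lemma 3.** *Let $l$ be viable and $0<\eta\le1$. Then $F(|g_l|\le\eta\varepsilon_l)\le K_1\eta p_l$. Suppose that, given $u$ and the past, the next agent has expected regret $r$ and pulls $l$ with probability $q$, under any policy or planner. Then*
$$|q-p_l|\le K_1\eta p_l+\frac r{\eta\varepsilon_l}.$$

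*Proof.* We have $p_l=G_l(\varepsilon_l)$. By Assumption 2 the first probability is at most $p_l[(1+\eta)^K-(1-\eta)^K]$, so $K_1=K2^K$ works. An agent with $g_l<-\eta\varepsilon_l$ who avoids $l$ has regret above $\eta\varepsilon_l$. So does an agent with $g_l>\eta\varepsilon_l$ who pulls $l$. ∎

The term $Q$ comes from the following computation. For a bounded integrable $\chi\ge0$, put
$$X_n=\int_{|g_i|\le\gamma s}\frac{\|\theta\|}{\sqrt n}\,\chi\Big(\frac{\sqrt n\,g_i}{\|\theta\|}\Big)dF,\qquad V_i^\chi=\frac1{p_i}\sum_{L^6/s^2\le n\le Tp_i}X_n$$
when $0<s\le\delta$, and $V_i^\chi=0$ otherwise.

**Lemma 4.** $\sum_i\mathbb EV_i^\chi=2Q(T)\int\chi+o(L^2)$.

*Proof.* Fix $b$ and $\theta$. Put $x=x_i(\theta)$, so that $g_i=x-s$, and integrate over $s$ first. The constraint $|x-s|\le\gamma s$ gives $s=(1+O(\gamma))x$ and $p_i=(1+O(\gamma))G(x)$.

The endpoints of the range of $n$ are therefore within a factor $2$ of $L^6/x^2$ and $TG(x)$. Over both the smallest and the largest such range, $\sum1/n=\ell(x)+O(\log L)$. Only $T^{-1/2}\le x\le2\delta$ can contribute.

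Since $\gamma x\sqrt n\to\infty$, the integral over $s$ of the integrand of $X_n$ is $(\|\theta\|^2/n)(\int\chi-o(1))$ when $x\le\delta/2$. It is always at most $\int\chi/n$.

The law of $x$ is $dG$. By Assumption 2, $dG/G$ has mass $O(L)$ on $[T^{-1/2},1]$ and $o(L)$ on $[\delta/2,1]$. Thus $\mathbb E[V_i^\chi\mid b]=O(L^2)$ uniformly in $b$. By Lemma 1(b),
$$\mathbb E[V_i^\chi\mid b]=vf(b,0)\Big(\int\chi\Big)\int_0^1\ell\,\frac{dG}G+o(L^2).$$
Where $\ell>0$ we have $d\ell=dG/G+2\,dy/y$. Hence
$$\int_0^1\ell\,\frac{dG}G+\int_0^1\frac{2\ell}y\,dy=\frac{\ell(1)^2}2=\frac{L^2}2+O(L).$$
Average over $b$ and sum over $i$. ∎

We now turn to Algorithm 1. Let $r_t$ be the expected regret of step $t$, and $q_i$ the probability that it pulls arm $i$. Both are conditional on $u$ and the past, before $I$ is drawn. An arm is pulled at most once at each count. So for any $\varphi(n)\ge0$ determined by $u$ and $\hat u_i(n)$,
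$$\mathbb E\Big[\sum_tq_i\,\varphi(n_i)\,\Big|\,u\Big]\le\sum_n\mathbb E[\varphi(n)\mid u].\tag{2}$$

**Lemma 5.** *Let arm $i$ be active at a step $t\le T$.*

*(a) $c_i=O(\sqrt{L/n_i})$.*

*(b) $F(\hat g_i\le y)\le2(N+1)\gamma^{-1}(1+y\sqrt{n_i})^Kq_i$ for all $y\ge0$.*

*(c) If $q_i^+\ge2q_i^0$, then $|\varepsilon_i|q_i^+\le K_2r_t$.*

*Proof.* (a) This is clear if $\hat\varepsilon_i\ge0$. Otherwise the Gaussian tail bound gives
$$\frac{1+S_i}{TL^2}\le H_i\le\frac2{\sqrt{n_i}}\int\exp\Big(-\frac{n_i\,\hat g_i^2}{2(1+\gamma_t)^2\|\theta\|^2}\Big)dF,\tag{3}$$
and so $n_i\hat\varepsilon_i^2=O(L)$.

(b) Let $z=\max(\hat\varepsilon_i,n_i^{-1/2})$. Every agent with $\rho\le\kappa_t$ and $\hat x_i<z$ accepts the offer, so $q_i^+\ge\gamma\hat G_i(z)$. Whether or not the doubling test is passed, $q_i\ge q_i^+/(2(N+1))$. Finally, $F(\hat g_i\le y)\le\hat G_i(y+z)\le(1+y/z)^K\hat G_i(z)$.

(c) The expected regret with the offer and the expected regret with no offer are each at most $r=(N+1)r_t$. If $i$ is dominated, each pull has regret at least $|\varepsilon_i|$, which proves the claim. If $i$ is viable, Lemma 3 with $\eta=1/(10K_1)$ gives
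$$1.1p_i+10K_1r/\varepsilon_i\ \ge\ q_i^+\ \ge\ 2q_i^0\ \ge\ 1.8p_i-20K_1r/\varepsilon_i .$$
Thus $p_i$, and then $q_i^+$, is at most a constant times $r/\varepsilon_i$. ∎

Write $R=R(T)$ and $C=C(T)$. Let $C^+$ be the part of $C$ paid for viable arms.

**Lemma 6.** *For every sufficiently small fixed $\eta>0$,*
$$R\le\frac C{1-\eta}+\frac{C^+}\eta+(1+K_3\eta)\bar\rho\,Q(T)+o(L^2+R+C).$$

*Proof.* Consider an agent whose best arm is $i$ and who pulls $j$ for a payment $c$, with $\Delta=\theta\cdot(u_i-u_j)>0$. The regret is $\rho\Delta$. Put $e_l=\theta\cdot(\hat u_l-u_l)$, so that $|e_l|\le D_l$. The agent's choice implies $\theta\cdot\hat u_j+c/\rho\ge\max_l\theta\cdot\hat u_l$, that is,
$$\Delta+\hat g_i(\theta)_+\le c/\rho+e_j-e_i.\tag{4}$$
Let $a$ be an arm minimizing $|\varepsilon_l|$. We separate large and small mistakes.

*Large mistakes: $\Delta>\gamma|\varepsilon_a|$.* Those with $c\ge(1-\eta)\rho\Delta$ cost at most $C/(1-\eta)$ in total. The others satisfy $\eta\Delta+(\hat g_i)_+\le e_j-e_i$ and fall into three cases.

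1. Suppose $e_j>-\gamma e_i$. Then $\eta\Delta\le2D_j/\gamma$, and so $D_j>\eta\gamma^2|\varepsilon_a|/2$. Summing over the pulls of $j$ with Lemma 2 bounds the expected cost given $u$ by $B(u)/(\gamma^3|\varepsilon_a|)$.

2. Suppose $e_j\le-\gamma e_i$ and $i$ is active. Then $\eta\Delta\le2D_i$ and $\hat g_i\le2D_i$. By Lemma 5(b), the expected cost in one step is
$$O\big(\gamma^{-1}D_i(1+\sqrt{n_i}D_i)^Kq_i\big)\,\mathbb 1\{D_i>\eta\gamma|\varepsilon_a|/2\}.$$
By (2) and Lemma 2, the total given $u$ is at most $B(u)/(\gamma^2|\varepsilon_a|)$.

3. Suppose $e_j\le-\gamma e_i$ and $i$ is inactive. Then $\eta\Delta\le(-(1+\gamma_t)e_i-\hat g_i)_+$. Sum this bound over all inactive arms $i$. Given the history and $\theta$, the law of $-e_i$ is $\mathcal N(0,\|\theta\|^2/n_i)$, so each term has mean $H_i$ given the history. The total cost is $O(\sum_{t\le T}(1+C(t))/(tL_t^2))$. Steps $t\le\sqrt L$ contribute $O(L)$ by Lemma 5(a). The others contribute $o(1+C)$, because $\sum1/(tL_t^2)$ converges.

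By Lemma 1(a), cases 1 and 2 cost $O(L^{7/4})$ on average.

*Small mistakes: $\Delta\le\gamma|\varepsilon_a|$.* Call arm $l$ *involved* if $\theta\cdot u_l\ge\theta\cdot u_j$. An involved arm has $|g_l(\theta)|\le\Delta<|\varepsilon_l|$, so it is viable. Mistakes with $c\ge\eta\rho\Delta$ therefore cost at most $C^+/\eta$. The rest fall into two cases.

4. Suppose some involved $l\ne a$ has $D_l\ge\eta\Delta$. Then $|g_l|\le\Delta\le y$, where $y=\min(D_l/\eta,\gamma\varepsilon_l)$. The expected cost in one step is at most $\bar\rho\,\varphi(n_l)$, where $\varphi=yF(|g_l|\le y)$.

5. Suppose every involved $l\ne a$ has $D_l<\eta\Delta$. Then (4) forces $a\in\{i,j\}$. If $a=j$, then $g_a=\Delta$ and $e_a\ge(1-2\eta)\Delta$. If $a=i$, then $-e_a\ge(1-2\eta)\Delta$. In that case the second best arm $l$ satisfies $\theta\cdot(u_l-u_j)\le c/\rho+e_j-e_l\le3\eta\Delta$, so $-g_a\ge(1-3\eta)\Delta$. With $\lambda=1/(1-3\eta)$, the expected cost in one step is thus at most $\bar\rho\,\varphi(n_a)$, where
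$$\varphi=\lambda\int|g_a|\,\mathbb 1\{e_a/g_a\ge1/\lambda,\ |g_a|\le\gamma\varepsilon_a\}\,dF .$$

Drop the subscript of the arm concerned. In both cases Lemma 3 gives $\varphi(n)=O(p\min(D(n),\gamma\varepsilon)^2/\varepsilon)$. Multiplying the second inequality of Lemma 3 by $\varphi/p$ gives
$$(1-K_1\eta)\varphi\le q\varphi/p+O(\gamma^2r_t).$$
Apply this and (2) to the steps with count $n\le Tp$. By Lemma 2, the counts $n<L^6/\varepsilon^2$ contribute at most $B(u)\varepsilon^{-1}\sum_n\min(1/n,\varepsilon^2)\le B(u)(\log L)/\varepsilon$. The steps with $n>Tp$ contribute at most $T\,\mathbb E\sup_{n>Tp}\varphi(n)\le B(u)/\varepsilon$. Hence, conditionally on $u$,
$$\mathbb E\sum_t\varphi\le\frac1{(1-K_1\eta)p}\sum_{L^6/\varepsilon^2\le n\le Tp}\mathbb E\varphi(n)+\frac{B(u)\log L}\varepsilon+O(\gamma^2)\,\mathbb E\sum_tr_t.\tag{5}$$
The last two terms average to $o(L^2+R)$. The first is at most $B(u)L/\varepsilon$.

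Locally for arm $l$ we have $l=a$, by Lemma 1(b). So by Lemma 1(a), the first term of (5) averages to $o(L^2)$ in case 4. The same holds in case 5 on $\{\varepsilon_a>\delta\}$.

It remains to treat case 5 with $\varepsilon_a\le\delta$. Given $u$, the error $\theta\cdot(\hat u_a(n)-u_a)$ is Gaussian, with variance at most $\|\theta\|^2/n$ and mean at most $\|u-u^0\|/n$ in absolute value. Thus, with $\bar\Phi$ the standard normal tail,
$$\Pr(e_a/g_a\ge1/\lambda\mid u)\le\bar\Phi\big(\sqrt n|g_a|/(\lambda^2\|\theta\|)\big)\quad\text{unless }|g_a|\le B(u)/n .$$
By Lemma 3, the exceptional tastes add at most $\sum_nB(u)/(n^2\varepsilon_a)$ to (5). What remains of the first term is at most $V_a^\chi/(1-K_1\eta)$, where $\chi(y)=\lambda|y|\bar\Phi(|y|/\lambda^2)$. Since $\int\chi=\lambda^5/2$, Lemma 4 completes the proof. ∎

*Proof of Theorem 1.* Fix $\omega>0$, and call a payment for arm $i$ *large* if it exceeds $\omega|\varepsilon_i|$. By Lemma 5(c), the other payments have expected total at most $K_2\omega R$. By Lemma 5(a), a large payment requires $n_i=O(L/\varepsilon_i^2)$. So the large payments for arm $i$ total $O(L/|\varepsilon_i|)$ on every sample path, and
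$$C\le K_2\omega R+O(L^2).$$
Taking $\omega=\eta^2$ in Lemma 6, with $\eta$ small, shows that $R$ and $C$ are $O(L^2)$.

We now bound the large payments for arm $i$ sharply, working locally with any fixed $\omega$. Let $t_0=\lceil\sqrt L/s^2\rceil$. Outside a rare event, the following three statements hold:

- $\mathcal E$ occurs;
- $\sum_{t\le T}r_t\le|s|^{-5/4}$;
- if $t_0\le T$, every viable $l\ne i$ has count at least $t_0/\log L$ after $t_0$ steps.

To see the third, note that Lemmas 1(b) and 3 give $q_l\ge p_l/2-O(r_t)$. Under the second statement, the sum of $q_l$ over the first $t_0$ steps is then $\Omega(t_0)$. The number of pulls of $l$ in those steps differs from this sum by a martingale of variance at most $t_0$, so Chebyshev's inequality applies.

Set aside three groups of paid pulls of $i$: the first $t_0$, those in steps with $r_t>|s|^{1/4}$, and those made while $S_i<1/|s|$. The second group has at most $|s|^{-3/2}\le t_0$ members. By Lemma 5(a), the three groups cost $O(\sqrt{Lt_0})=o(L/|s|)$.

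Consider any other paid pull of $i$. At that step $t>t_0$ and $n_i>t_0$. Arm $i$ and all viable arms have $D_l=o(|s|)$.

We claim that every dominated $l\ne i$ has $\hat\varepsilon_l<0$. Otherwise $D_l=\Omega(1)$, and so $n_l=O(\log^2L)$ on $\mathcal E$. Arm $l$ is then active and $\hat g_l=O(\log L)$ everywhere, so Lemma 5(b) gives $q_l=\Omega(\gamma(\log L)^{-2K})$. This makes $r_t\ge|\varepsilon_l|q_l>\delta^{1/4}$, a contradiction. Hence, for every taste, the arm that looks best has error $o(|s|)$.

If $s>0$, arm $i$ therefore looks best at $\theta^*$. Then $\hat\varepsilon_i\ge0$ and $c_i=O(t_0^{-1/2})=o(s)$, so the payment is not large.

If $s<0$, then $\hat g_i=|s|+x_i+o(|s|)$ uniformly on $\Theta$, so $c_i=(1+o(1))|s|$. Split the integral in (3) at $x_i=L|s|$. Assumption 2 and Lemma 1(b) give
$$\frac1{|s|TL^2}\le2|s|\Big[L^KG(|s|)\exp\Big(-(1-o(1))\frac{n_is^2}{2v}\Big)+e^{-L^2}\Big].$$
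It follows that $n_i\le(2v\ell(|s|)+o(L))/s^2$. These pulls thus cost at most $(2v\ell(|s|)+o(L))/|s|$ in total.

By Lemma 1(a) and (1), we obtain $C\le K_2\omega R+P(T)+o(L^2)$ and $C^+\le K_2\omega R+o(L^2)$. Since $\omega$ is arbitrary, the theorem follows, and also $C^+=o(L^2)$. ∎

*Proof of Theorem 2.* Insert $R=O(L^2)$, $C\le P(T)+o(L^2)$ and $C^+=o(L^2)$ into Lemma 6, and let $\eta\to0$. ∎

### 3.4 Smaller Budgets

A principal with less money can run the same algorithm less often. Fix $\alpha\in[0,1)$.

**Algorithm 2.** When agent $t$ arrives, toss an independent coin with success probability $t^{-\alpha}$. On success, perform the next step of Algorithm 1, which keeps its own step counter. Otherwise offer nothing.

**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 2 has $C(T)\le P(T^{1-\alpha})+o(\log^2T)$ and $R(T)=O(T^\alpha\log^2T)$.*

*Proof.* Let $T'=\lceil3T^{1-\alpha}/(1-\alpha)\rceil$. By a Chernoff bound, more than $T'$ steps occur by time $T$ with probability at most $(e/3)^{T'}$, and this event contributes $o(1)$.

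Condition on the coins and apply Theorems 1 and 2 in their form with extra agents. The expected payment is at most $P(T')+o(L^2)=P(T^{1-\alpha})+o(L^2)$. The expected regret incurred in the steps is $O(L^2)$.

Let $\tilde r_t$ be the expected regret that agent $t$ would have if a step were performed, given $u$ and the past. We have shown that $\sum_{t\le T}t^{-\alpha}\mathbb E\tilde r_t=O(L^2)$. A step makes no offer with probability at least $1/(N+1)$. So agent $t$ has expected regret at most $(N+1)\tilde r_t$ on either outcome of the coin. Summing over $t$ proves the bound. ∎

## 4 Lower Bounds

In this section a policy may depend on $T$. Call it *prompt* if there is a time $t_1=T^{o(1)}$ such that $R(t_1)=o(t_1)$ as $T\to\infty$. Every horizon-free policy with sublinear regret is prompt, with $t_1=\lceil L\rceil$. So is every policy with $R(T)\le T^{o(1)}$, with $t_1=\lceil L(1+R(T))\rceil$.

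**Theorem 4.** *Under Assumptions 1 and 2, for $\alpha\in[0,1)$, every prompt policy with $R(T)\le T^{\alpha+o(1)}$ has $C(T)\ge P(T^{1-\alpha})-o(\log^2T)$.*

**Theorem 5.** *Under Assumptions 1 and 2, every planner has $R(T)\ge P(T)+\bar\rho\,Q(T)-o(\log^2T)$.*

Both proofs measure the cost of the remaining uncertainty about one arm $i$. Let $Z\sim\mathcal N(0,I_m)$ and $M\in(0,\infty]$. Just before agent $t$, let $\tilde g$ be the gap of arm $i$ in the instance $(\hat u_i,u_{-i})$. Define
$$\psi_M(y)=\mathbb E[(Z_1-|y|)_+\mathbb 1\{\|Z\|\le M\}],\qquad Y_t^M=\int\frac{\|\theta\|}{\sqrt{n_i}}\,\psi_M\Big(\frac{\sqrt{n_i}\,\tilde g}{\|\theta\|}\Big)dF .$$

**Lemma 7.** *For an open set $U$ of instances, let $W_t$ be the event that $(w,u_{-i})\in U$ whenever $\|w-\hat u_i\|\le M/\sqrt{n_i}$. Under any planner, the expected regret of agent $t$ on $\{u\in U\}$ is at least $\bar\rho\,\mathbb E[Y_t^M\mathbb 1_{W_t}]$. Moreover, $R(t)\ge t\,\mathbb EY_{t+1}^\infty$.*

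*Proof.* Let $\mathcal G_t$ be generated by $u_{-i}$ and the history before agent $t$. Condition on $\mathcal G_t$, the agent's preference vector and the chosen arm. Then $u_i=\hat u_i+Z/\sqrt{n_i}$ and $g_i=\tilde g-\theta\cdot Z/\sqrt{n_i}$.

The regret is at least $\rho(g_i)_+$ if $i$ is chosen, and at least $\rho(-g_i)_+$ otherwise. It is therefore at least $\rho(\pm\theta\cdot Z/\sqrt{n_i}-|\tilde g|)_+$, with a sign fixed by the conditioning. Restricting to $\|Z\|\le M$ proves the first claim.

Next, $Y_t^\infty=\int\big(\mathbb E[(g_i)_+\mid\mathcal G_t]-\mathbb E[g_i\mid\mathcal G_t]_+\big)dF$. By Jensen's inequality its mean is nonincreasing in $t$. The second claim follows from the first with $U$ the whole space. ∎

**Lemma 8.** *Suppose $R(T)\le T^{\alpha+o(1)}$, and let $\ell^\alpha$ be $\ell$ with $T^{1-\alpha}$ in place of $T$. Let $n$ be the final count of arm $i$. For each $\eta>0$, the event*
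$$\{s<0,\ \ n\le2v(\ell^\alpha(|s|)-\eta L)/s^2\}$$
*is rare.*

*Proof.* Work locally, on this event and on $\mathcal E$. For tastes with $x_i\le|s|/L$ we have $\sqrt n|\tilde g|\le\sqrt n|s|(1+1/L)+\log L$. Hence
$$\frac{n\tilde g^2}{2\|\theta\|^2}\le\ell^\alpha(|s|)-\eta L+o(L).$$
These tastes have mass at least $L^{-K}G(|s|)$. Also $n^{-1/2}\ge|s|/\sqrt{2L}$ and $\psi_\infty(y)\ge e^{-(|y|+2)^2/2}/\sqrt{2\pi}$. Since $\ell^\alpha(|s|)>0$ on the event,
$$Y_{T+1}^\infty\ge|s|G(|s|)e^{-\ell^\alpha(|s|)+\eta L-o(L)}\ge\frac{T^{\eta/2}}{T^{1-\alpha}|s|}$$
once $T$ exceeds some $T_0(b)$. By Lemma 7, the expectation of $1/|s|$ over this part of the event is at most $T^{-\alpha-\eta/2}R(T)=o(1)$. The complement of $\mathcal E$ and the event $\{T\le T_0(b)\}$ are rare. ∎

Lemma 8 counts pulls. To count payments, we must rule out free pulls obtained by leaving the rivals of arm $i$ underestimated. The key is that the principal cannot tell that $i$ is borderline without first learning about those rivals.

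*Proof of Theorem 4.* We may restrict to horizons with $C(T)\le L^3$. Take $\delta=\min(e^{-\sqrt L},1/t_1)$ and $t_0=\lceil\sqrt L/s^2\rceil$. Then $t_0\ge t_1$ whenever $|s|\le\delta$.

For a nonempty set $J$ of arms other than $i$, put
$$\varepsilon^J(u)=\max_{\theta\in\Theta}\min_{l\in J}\theta\cdot(u_i-u_l).$$
By the proof of Lemma 1(b), the set of all arms viable at $b$ satisfies $\varepsilon^J(b)=0$. Let $J(b)$ be a minimal subset with this property, chosen by a fixed rule, and call its members *rivals*. Then $\varepsilon^{J(b)}(u)=s$.

*Step 1. For fixed $M$, it is rare that some rival has count below $M$ after $t_1$ agents.*

Fix an arm $l$, and let $A$ be the event that its count is then below $M$. On $A$, the quantity $Y_{t_1+1}^\infty$ for arm $l$ is at least the minimum of its values at $\hat u_l(1),\dots,\hat u_l(M)$. This minimum is positive, and its law does not depend on the policy. Lemma 7 and promptness give $\mathbb EY^\infty_{t_1+1}\to0$. Hence $\Pr(A)\to0$.

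Fix $J\ni l$, and let $h_u(y)$ be the value of $\varepsilon^J$ after adding $y\mathbf 1$ to $u_l$. This function is nonincreasing. It is concave, because it maximizes a jointly concave function of $(\theta,y)$ over the convex set $\Theta$. So for $0<z\le\zeta$, the set
$$\{y:\ h_u(y-1)\ge2\zeta,\ |h_u(y)|\le z\}$$
has diameter at most $2z/\zeta$.

Condition on the history of the first $t_1$ agents, on $u_{-l}$ and on the projection of $u_l$ on $\mathbf 1^\perp$. On $A$, the mean coordinate of $u_l$ is Gaussian with variance at least $1/(mM)$. Therefore
$$\Pr\big(A,\ h_u(-1)\ge2\zeta,\ |\varepsilon^J(u)|\le z\big)=O(z/\zeta)\Pr(A).$$
Summing over dyadic $z$ shows that $A\cap\{J(b)=J,\ h_b(-1)\ge3\zeta\}$ is rare for each fixed $\zeta$.

When $J(b)=J$, we have $h_b(0)=0$, and minimality gives $h_b(y)>0$ for very negative $y$. Concavity then gives $h_b(-1)>0$. So the probability that $J(b)=J$ and $h_b(-1)<3\zeta$ tends to zero with $\zeta$. These $b$ contribute at most $O(L)$ times that probability to the expectation defining rarity. Letting $\zeta\to0$ and summing over $J$ and $l$ proves Step 1.

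*Step 2. It is rare that $2t_0\le T$ and some rival has count below $t_0/\log L$ after $2t_0$ agents.*

Let $l$ be a rival. It is viable at $b$. So locally there are $\zeta=\zeta(b)>0$ and a set $\Theta_l$ of mass at least $\zeta$ on which $g_l\le-3\zeta$. Let $\mathcal A_M$ be the event that $D_j(n)\le\zeta$ for all arms $j$ and all $n\ge M$.

On $\mathcal A_M$, once $n_l\ge M$, an agent with taste in $\Theta_l$ must do one of three things: pull $l$, pull an arm with count below $M$, or receive a payment of at least $\zeta$. The second happens at most $NM$ times.

Outside a rare event, $n_l\ge M$ after $t_0$ agents, by Step 1. Outside a further rare event, at least $\zeta t_0/2$ of the next $t_0$ agents have tastes in $\Theta_l$, and the total payment is at most $|s|^{-5/4}=o(t_0)$. Arm $l$ then receives $\Omega(t_0)$ pulls.

Thus the event of Step 2, intersected with $\mathcal A_M$, is rare for each $M$. By Lemma 2, $\Pr(\mathcal A_M^c\mid u)\le\min(1,B(u)/(M\zeta^2))$. Letting $M\to\infty$ and using dominated convergence in $b$ proves Step 2.

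*Step 3. Counting the payments.*

Work locally with $s<0$, on $\mathcal E$ and outside the rare events of Step 2 and Lemma 8. A pull of $i$ at a count above $2t_0$ comes after at least $2t_0$ agents. At that time $i$ and all its rivals have errors $o(|s|)$.

For every taste, some rival is truly better than $i$ by at least $|s|$. The agent making this pull must therefore be paid at least $(1-o(1))|s|$. Since $t_0=o(L/s^2)$ and $v\le1$, the payments for arm $i$ total at least
$$\frac{2v\,\ell^\alpha(|s|)-2\eta L-o(L)}{|s|}.$$
Sum over $i$, and apply Lemma 1(a) and (1) with $T^{1-\alpha}$ in place of $T$. This gives $C(T)\ge P(T^{1-\alpha})-K_4\eta L^2-o(L^2)$. Let $\eta\to0$. ∎

*Proof of Theorem 5.* We may restrict to horizons with $R(T)\le L^3$. The $2N$ sets
$$U_i^\pm=\{u:\ 0<\pm\varepsilon_i<\min_{l\ne i}|\varepsilon_l|\}$$
are disjoint, and locally $u\in U_i^+\cup U_i^-$. On $U_i^-$, each pull of $i$ has regret at least $|s|$. By Lemma 8 with $\alpha=0$ and by (1), the sets $U_i^-$ together contribute at least $P(T)-o(L^2)$.

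For $U_i^+$, fix $M<\infty$ and put
$$\chi(y)=\mathbb E[\psi_M(y-Z_1)\mathbb 1\{\|Z\|\le M\}].$$
This function vanishes outside $[-2M,2M]$, and $\int\chi\to\mathbb E(Z_1)_+^2=\frac12$ as $M\to\infty$. By Lemma 3, $X_n=O(p/(ns))$ and $V_i^\chi=O(L/s)$, where $p=p_i$.

Let $R_u$ be the expected total regret given $u$. The event $\{R_u>L^5/|s|\}$ is rare, since on it $1/|s|\le R_u/L^5$. Work locally with $s>0$ and $R_u\le L^5/s$, conditionally on $u$. Take an integer $n\in[L^6/s^2,Tp]$ and a time $t$ with $\lceil tp\rceil=n$, so that $t\le T$.

Sum Lemma 3, with $\eta=L^{-1/2}$, over the agents before $t$. Adding the martingale fluctuation of the number of pulls gives
$$\mathbb E|n_i-n|=O\big(n/\sqrt L+\sqrt L\,R_u/s+\sqrt n\big)=o(n).$$
Let $Z'$ be the sum of the first $n$ noise vectors of arm $i$, divided by $\sqrt n$. It is standard Gaussian. As in Anscombe's theorem [16], Kolmogorov's maximal inequality gives $\sqrt n(\hat u_i-u_i)-Z'\to0$ in probability, uniformly in $s$, $n$ and $t$.

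On $\{\|Z'\|\le M\}$, outside an event of probability $o(1)$, two things now hold. First, $W_t$ occurs for $U=U_i^+$, because $M/\sqrt n=o(s)$. Second,
$$\sqrt{n_i}\,\tilde g=\sqrt n\,g_i-\theta\cdot Z'+o(1)\quad\text{on }\{|g_i|\le2M/\sqrt n\}.$$
This set of tastes has mass $O(p/(s\sqrt n))$ by Lemma 3. Since $\psi_M$ is bounded and Lipschitz,
$$\mathbb E[Y_t^M\mathbb 1_{W_t}\mid u]\ge X_n-o\big(p/(ns)\big).$$

Each $n$ arises from at least $\lfloor1/p\rfloor$ times $t$. Also $p\le G(\delta)\to0$, because $F$ has no atom at $\theta^*$. Summing over $t$ therefore gives at least $V_i^\chi-o(L/s)$.

By Lemmas 7, 1(a) and 4, the sets $U_i^+$ together contribute at least $2\bar\rho\,Q(T)\int\chi-o(L^2)$. Let $M\to\infty$. ∎

The formulas of the introduction now follow.

**Corollary 1.** *Let $F$ have a density bounded above and away from zero on its support, a polytope of dimension $k\ge1$. Then*
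$$P(T)\sim\frac{\Lambda\log^2T}{k+2},\qquad P(T)+\bar\rho\,Q(T)\sim\frac{1+\bar\rho k/4}{k+2}\,\Lambda\log^2T .$$
*For $\beta\in(0,1]$, among horizon-free policies with $C(T)\le(\beta+o(1))P(T)$,*
$$\min\ \limsup_{T\to\infty}\frac{\log R(T)}{\log T}=1-\sqrt\beta .$$

*Proof.* Both assumptions hold, by Section 3.2. Almost surely $x_i$ is a piecewise linear convex function on a polytope with a unique zero. It is therefore comparable to the distance from $\theta_i^*$, and $G_i(y)$ is comparable to $y^k$ on $(0,1]$. Substituting $y=e^{-z}$ gives
$$\int_0^1\frac{2\ell_i(y)}y\,dy=2\int_0^\infty\big(L-(k+2)z\big)_+dz+O(L)=\frac{L^2}{k+2}+O(L).$$
Bounded convergence gives the first two formulas. In particular, $P(T^{1-\alpha})\sim(1-\alpha)^2P(T)$.

Algorithm 2 with $\alpha=1-\sqrt\beta$ meets the budget and has exponent at most $\alpha$. A horizon-free policy with a smaller exponent would be prompt, so by Theorem 4 it would exceed the budget. ∎

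## 5 Conclusion

For Gaussian beliefs and regular taste distributions, we have found the least leading-order payment that buys each regret exponent without knowledge of the horizon. One family of posted-payment policies attains this whole frontier. At the critical budget, private preferences and myopic behavior cause no first-order loss relative to a planner.

The results are asymptotic, with $N$, $m$ and the preference distribution fixed. We leave open the frontier for policies that know the horizon and are not prompt, as well as the cases of discrete tastes and of intensities near zero.

## References

[1] Incentivizing exploration with heterogeneous utilities. Manuscript, January 15, 2018.

[2] B. Chen, P. Frazier, and D. Kempe. Incentivizing exploration by heterogeneous users. In *Conference on Learning Theory*, PMLR 75:798–818, 2018.

[3] P. Frazier, D. Kempe, J. Kleinberg, and R. Kleinberg. Incentivizing exploration. In *ACM Conference on Economics and Computation*, pages 5–22, 2014.

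[4] L. Han, D. Kempe, and R. Qiang. Incentivizing exploration with heterogeneous value of money. In *Web and Internet Economics*, pages 370–383, 2015.

[5] S. Wang and L. Huang. Multi-armed bandits with compensation. In *Advances in Neural Information Processing Systems*, 2018.

[6] P. Agrawal and T. Tulabandhula. Incentivising exploration and recommendations for contextual bandits with payments. arXiv:2001.07853, 2020.

[7] I. Kremer, Y. Mansour, and M. Perry. Implementing the wisdom of the crowd. *Journal of Political Economy*, 122(5):988–1012, 2014.

[8] H. Bastani, M. Bayati, and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. arXiv:1704.09011, 2017.

[9] S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, and Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. arXiv:1801.03423, 2018.

[10] B. Hao, T. Lattimore, and C. Szepesvári. Adaptive exploration in linear contextual bandit. arXiv:1910.06996, 2019.

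[11] T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*, 15(3):1091–1114, 1987.

[12] A. Atsidakou, B. Kveton, S. Katariya, C. Caramanis, and S. Sanghavi. Finite-time logarithmic Bayes regret upper bounds. In *Advances in Neural Information Processing Systems*, 2023.

[13] M. Woodroofe. A one-armed bandit problem with a concomitant variable. *Journal of the American Statistical Association*, 74:799–806, 1979.

[14] A. Goldenshluger and A. Zeevi. Woodroofe's one-armed bandit problem revisited. *Annals of Applied Probability*, 19(4):1603–1633, 2009.

[15] D. R. Jones, M. Schonlau, and W. J. Welch. Efficient global optimization of expensive black-box functions. *Journal of Global Optimization*, 13:455–492, 1998.

[16] F. J. Anscombe. Large-sample theory of sequential estimation. *Proceedings of the Cambridge Philosophical Society*, 48:600–607, 1952.
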